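# A short proof of quantile-adaptive sure screening in ultra-high dimensional varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Lu screen the covariates of a varying coefficient model by marginal spline quantile regression, and obtain the sure screening property from empirical process theory. We give a short proof whose only concentration tool is the scalar Bernstein inequality. One volume comparison locates the estimator and bounds its empirical norm. As in their setting, the marginal conditional quantiles are linear in each covariate with smooth coefficients, the conditional densities are bounded above and below near these quantiles, and the covariates are sub-Gaussian. The resulting bounds are sharper than the published ones. The printed statement needs three repairs, concerning a union-bound factor, the spline bias and the boundedness of the marginal effects. Examples show that none can be omitted.

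**Keywords:** quantile regression; varying coefficient model; sure screening; convexity; difference body

*AMS Subject Classifications:* Primary: 62G05; Secondary: 62G08

## 1. Introduction

In a varying coefficient model, the effect of each covariate changes with an exposure variable $U$:
$$Y=\beta^T(U)X+\epsilon,\qquad X=(X_1,\dots,X_p)^T. \tag{1}$$
Honda [8] and Kim [9] studied quantile regression in such models. When $p$ far exceeds the sample size $n$, one first seeks a smaller set of covariates that contains the active set $\mathcal M_*=\{j:E\beta_j^2(U)>0\}$.

Fan and Lv [4] introduced sure independence screening for this purpose in linear models. Fan, Ma and Dai [5] treated model (1) by marginal least squares, and He, Wang and Hong [6] developed screening by marginal spline quantile regression. Zhang, Zhang and Lu [14] combined the last two methods. Their main result, Theorem 1 of [14], bounds the deviations of the estimated marginal utilities and deduces sure screening. Xia, Li and Fu [13] later studied a different utility, the conditional quantile correlation.

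The difficulty is that a quantile estimator has no closed form. The established route, of which [6] is the closest instance, starts from the convexity lemma of Hjort and Pollard [7] and arrives at the supremum of an empirical process. That supremum is bounded by symmetrization, contraction and a concentration inequality for suprema. A separate analysis of the sample Gram matrix then converts coefficient errors into empirical norms. The proof in [14] is in a supplement that we have not seen; its authors describe it as an application of empirical process theory.

We replace all of these steps by one elementary lemma. Call a parameter value *good* if the empirical loss and the empirical norm behave as expected there. Each fixed value is good with high probability, so the bad values usually have small volume. Every nearby point, including one that depends on the data, can then be written as $2v-w$ with $v$ and $w$ good. Convexity controls its loss, and the triangle inequality controls its empirical norm. No net, maximal inequality or random matrix is needed.

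That convexity turns pointwise control into uniform control is a classical idea; see Pollard [11], Niemiro [10] and [7]. Carmon, Livni and Yehudayoff [2] combine convexity with Bernstein's inequality on a net in growing dimension. Our overlap argument is of the kind used for Steinhaus's theorem on difference sets. We also use, and reprove, a weak form of the Rogers–Shephard inequality [12].

Section 2 defines the procedure. Section 3 gives the conditions and results, and explains the repairs to the printed statement. Section 4 shows that these repairs are needed. The proofs are in Section 5.

## 2. Marginal quantile screening

### 2.1 Marginal quantile regression

We observe $n$ independent copies of $(Y,U,X)$, where $U\in[0,1]$. The law may depend on $n$. Write $s_n=|\mathcal M_*|$, let $P_n$ denote the sample average, and put $\|v\|^2=Ev^2$ and $\|v\|_n^2=P_nv^2$. Fix $\tau\in(0,1)$ and let $\rho(y)=y\{\tau-I(y<0)\}$.

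Set $X_0=0$ and $q_j=Q_\tau(Y\mid X_j,U)$ for $0\le j\le p$, so that $q_0=Q_\tau(Y\mid U)$. Section 2.1 of [14] takes
$$q_j=a_j(U)+b_j(U)X_j, \tag{2}$$
and we keep this as an assumption. The marginal effect of $X_j$ is $\tilde f_j=q_j-q_0$.

Let $\mathcal A_j$ be the space of functions $v=a(U)+b(U)X_j$ with bounded coefficients, where $b=0$ if $j=0$. Put
$$|v|_*=\sup_u\{a^2(u)+b^2(u)\}^{1/2}.$$

### 2.2 Spline estimation

Let $S_n$ be a space of polynomial splines on $[0,1]$ of fixed degree and dimension $d=d_n$, with all knot spacings of order $1/d$. Let $V_j\subset\mathcal A_j$ consist of the functions with coefficients in $S_n$. Then $V_0\subset V_j$ and $\dim V_j\le2d$. Define
$$\hat q_j\in\arg\min_{v\in V_j}P_n\rho(Y-v),\qquad \bar q_j=\arg\min_{v\in V_j}E\{\rho(Y-v)-\rho(Y)\}.$$
Any measurable choice of $\hat q_j$ is allowed. The estimated effect and its population version are
$$\hat f_j=\hat q_j-\hat q_0,\qquad f_j=\bar q_j-\bar q_0.$$
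The sample quantile of $Y$ given $U$ is not specified in [14], and we take it to be $\hat q_0$. The population spline fit is defined as in [6]. For a threshold $\gamma_n$, the selected set is
$$\mathcal M_{\gamma_n}=\{1\le j\le p:\|\hat f_j\|_n^2\ge\gamma_n\}.$$

## 3. Theoretical properties

### 3.1 Sure screening property

The conditions are numbered as in [14]. Their constants are positive and do not depend on $n$ or $j$.

(i) For $0\le j\le p$, (2) holds. For some $l>1/2$ and $k_0=\lceil l\rceil-1$, each $\varphi\in\{a_j,b_j\}$ satisfies $|\varphi^{(k_0)}(u)-\varphi^{(k_0)}(u')|\le c_0|u-u'|^{l-k_0}$. The spline degree is at least $k_0$.

(ii) $\min_{j\in\mathcal M_*}\|\tilde f_j\|^2\ge c_1n^{-\kappa}$. Here and below, $\kappa\in[0,2l/(2l+1)]$ is fixed.

(iii) For $0\le j\le p$, the law of $Y$ given $(X_j,U)$ has a density between $L_1$ and $L_2$ on $[q_j-\eta,q_j+\eta]$.

(iv) $d\ge d_0$, where $d_0$ is a sufficiently large constant.

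(v) $h_1\le\operatorname{Var}(X_j\mid U)\le h_2$ for $1\le j\le p$.

(vi) $U$ has a density between $T_1$ and $T_2$ on $[0,1]$.

(vii) For some $r_1\ge2$, $P(|X_j|>t\mid U)\le\exp\{1-(t/K_1)^{r_1}\}$ for all $j$ and $t\ge0$.

The case $j=0$ adds nothing in the setting of [14], where inactive covariates are identified with those having $b_j=0$. Indeed, for one such covariate, averaging over $X_j$ gives $q_0=a_j$ and (iii) for $j=0$. The tail condition on $E(Y\mid X,U)$ in [14] is not needed.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $d$, $p$ or $j$.

**Proposition 1.** *Under (i) and (iii)–(vii), each $\bar q_j$ exists and is unique, and $\|f_j-\tilde f_j\|\le C_1d^{-l}$ for a constant $C_1$. If also (ii) holds and $d^{-2l}n^\kappa\le c_1/(4C_1^2)$, then*
$$\min_{j\in\mathcal M_*}\|f_j\|^2\ge c_2n^{-\kappa} \tag{3}$$
*with $c_2=c_1/4$.*

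**Proposition 2.** *Under (i) and (iii)–(vii), there is $c>0$ such that, for every $j$ and $\varepsilon>0$,*
$$P(\|\hat f_j-f_j\|_n\ge\varepsilon)\le8\cdot24^{2d}\exp\{-cn\min(\varepsilon^2,1/d)\}.$$

**Theorem 1.** *Assume (i) and (iii)–(vii).*

*(1) Let $J\subset\{1,\dots,p\}$, and suppose that $|\tilde f_j|_*\le M$ for $j\in J$, where $M$ is a constant. For every $h>0$ there is $c>0$ such that*
$$P\Big(\max_{j\in J}\big|\|\hat f_j\|_n^2-\|f_j\|^2\big|\ge hn^{-\kappa}\Big)\le|J|\exp\{9d-c\min(n^{1-2\kappa},n/d)\}.$$

*(2) Suppose that (3) holds for some $c_2>0$, as it does under the hypotheses of Proposition 1. If $\gamma_n=c_2n^{-\kappa}/2$, then*
$$P(\mathcal M_*\subset\mathcal M_{\gamma_n})\ge1-s_n\exp\{9d-c\min(n^{1-\kappa},n/d)\}.$$

**Remark 1.** Assume (i)–(vii) and take $d\asymp n^{1/(2l+1)}$. Then sure screening holds for every $\kappa<2l/(2l+1)$, provided that $\log s_n=o\{\min(n^{1-\kappa},n/d)\}$. The bounds in [6] and [14] are informative only for $\kappa<1/4$.

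**Remark 2.** If $d^{-l}n^\kappa\to0$, as assumed in [6], Proposition 1 shows that part (1) also holds for large $n$ with $\tilde f_j$ in place of $f_j$.

### 3.2 Recovering the published bound

In [14] the signal exponent is printed under several different symbols, and we read these as $\kappa$, following [6]. The bound on both failure probabilities is then
$$s_n\big\{6s_ne^{-cn^{1-4\kappa}}+4s_ne^{-cd^{-2}n^{1-2\kappa}}+12d^2e^{-cd^{-3}n}+\Delta_n\big\}. \tag{4}$$
The positive term $\Delta_n$ appears to be misprinted, since it exceeds one for large $n$. We do not need it.

Let $\pi$ be the failure probability for one covariate in either part of Theorem 1. The proof gives $\pi\le\exp\{9d-c\min(n^{1-2\kappa},n/d)\}$. Since $\pi\le1$,
$$\pi\le\pi^{1/(9d)}\le3\exp(-cd^{-1}n^{1-2\kappa})+3\exp(-cd^{-2}n).$$
This is at most the sum of the second and third terms in the braces of (4), with a factor $d$ to spare in each exponent. Hence Theorem 1 gives both conclusions of [14], with no upper restriction on $d$, subject to three repairs.

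* **The leading factor.** In part (1) it must count the indices in the maximum. It is $s_n$ for $J=\mathcal M_*$, but $p$ for all covariates, as in [5, 6].
* **The bias.** The condition $d^{-2l}n^\kappa=O(1)$ in [14] implies our (iv) for large $n$ when $\kappa>0$. It does not imply (3). A sufficiently small bound on $d^{-2l}n^\kappa$ gives both (iv) and, under (ii), (3), including when $\kappa=0$.
* **Bounded effects.** Part (1) needs the bound $M$, which [14] does not state. This bound is automatic if the law of $Y$ is fixed, or merely tight as $n$ varies (Remark 3). Part (2) does not use it.

## 4. Examples

These examples justify the three repairs in turn, and are not used in the proofs. Take $\tau=1/2$, equally spaced knots, $d\to\infty$ and $d^2=o(n)$. Let $U$ be uniform on $[0,1]$, $Z$ uniform on $[-2,2]$, and each $X_j$ uniform on $\{\pm1/2,\pm\sqrt7/2\}$, all independent. In each example $\mathcal M_*=\{1\}$, $q_j=0$ for $j\ne1$, and (i)–(vii) hold for large $n$ with $\eta=1/2$.

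**Example 1.** Let $Y=X_1+Z$ and $p=5^n$. With probability $1-(1-4^{-n})^{p-1}\to1$, some inactive $X_j$ equals $X_1$ at every observation. With a common rule for ties, its utility equals $\|\hat f_1\|_n^2$, which tends to one in probability. But $f_j=0$. Thus no bound free of $p$ can tend to zero for the maximum over all covariates.

**Example 2.** Let $0<\kappa<1/4$ and use $N=\lceil n^{\kappa/(2l)}\rceil$ knot intervals. Choose a smooth nonzero $\phi$ with compact support in $(0,1)$ and $|\phi|\le1$, orthogonal to all polynomials up to the spline degree. Put
$$b(u)=N^{-l}\sum_{k=0}^{N-1}\phi(Nu-k),\qquad Y=b(U)X_1+Z.$$
Then $\|\tilde f_1\|^2\asymp n^{-\kappa}$ and $d^{-2l}n^\kappa=O(1)$. The derivative of the population risk at zero in a direction $v\in V_1$ is $-E\{v\,b(U)X_1\}/4=0$. Hence $f_1=0$. By Proposition 2, any threshold of order $n^{-\kappa}$ discards $X_1$ with probability tending to one.

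**Example 3.** Let $Y=(1+nS)X_1+Z$, where an independent $S$ takes the values $-8,0,1,2$ with probabilities $1/8,1/8,1/2,1/4$. Then $E(Y\mid X,U)=X_1$, while $f_1=(1+n)X_1$ for $n>8$. By the central limit theorem, $\big|\|f_1\|_n-\|f_1\|\big|\to\infty$ in probability. Proposition 2 gives $\|\hat f_1-f_1\|_n\to0$ in probability. Thus part (1) fails without the bound $M$.

## 5. Proofs

We use two textbook results.

*Bernstein's inequality* [1, Theorem 2.10 and Corollary 2.11]. If $E|\xi|^k\le k!\,\nu B^{k-2}/2$ for all integers $k\ge2$, then for $x>0$,
$$P(|P_n\xi-E\xi|\ge x)\le2\exp\{-nx^2/(2\nu+2Bx)\}.$$

*Spline approximation* [3, Chapter XII]. A function with the smoothness in (i) is within $Cd^{-l}$ of $S_n$ in the supremum norm.

### 5.1 A volume lemma

**Lemma 1.** *On a normed space of dimension $m\ge1$, let $g$ be a convex function, $G$ a random convex function and $\|\cdot\|_n$ a random seminorm, all finite-valued, with $g(0)=G(0)=0$. Let $t,r>0$ and suppose that*
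$$K=\{v:g(v)\le t\}\subset\{v:\|v\|\le r\}.$$
*Call $v$ good if $|G(v)-g(v)|\le t/3$ and $\|v\|_n\le5r$, and bad otherwise. Suppose that each $v$ with $\|v\|\le4r$ is bad with probability at most $\pi$. Then, with probability at least $1-24^m\pi$, every $u$ with $G(u)\le0$ satisfies $\|u\|_n\le15r$.*

*Proof.* The set $K$ is a compact convex neighbourhood of zero. Put $D=K-K\supset K$, and write $|\cdot|$ for volume. If $x=(y-z)/2$ with $y,z\in K$, then $K\cap(K+x)\supset(K+y)/2$. Therefore
$$|K|^2=\int|K\cap(K+x)|\,dx\ge|D/2|\,2^{-m}|K|,$$
which gives $|2D|\le8^m|K|$.

Let $A$ be the set of bad points in $2D$. Points of $2D$ have norm at most $4r$, so Fubini's theorem gives $E|A|\le8^m\pi|K|$. By Markov's inequality, with probability at least $1-24^m\pi$,
$$(1+2^m)|A|<|K|.$$
We work on this event.

Let $u\in3D$ satisfy $G(u)\le0$. The sets $A$ and $2A-u$ are too small to cover $K$, so some $w\in K$ lies in neither. Both $w$ and $v=(u+w)/2$ lie in $2D\setminus A$, and so are good. By convexity,
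$$2g(v)\le2G(v)+2t/3\le G(u)+G(w)+2t/3\le g(w)+t\le2t.$$
Thus $v\in K$. Since also $w/2\in K$, we obtain
$$u=2(v-w/2)\in2D,\qquad\|u\|_n\le2\|v\|_n+\|w\|_n\le15r.$$
Finally, the convex set $\{G\le0\}$ contains zero and, as just shown, misses $3D\setminus2D$. It therefore has no point outside $3D$. ∎

### 5.2 Bounds at a fixed function

From now on assume (i) and (iii)–(vii). Fix $j$, put $W=1+X_j^2$, and let $v=a(U)+b(U)X_j\in\mathcal A_j$. For $k\ge1$,
$$E(W^k\mid U)\le k!\,C^k,\qquad v^2\le(a^2+b^2)W,\qquad a^2+b^2\le C\,E(v^2\mid U).$$
The first bound follows by integrating (vii), and the second is the Cauchy–Schwarz inequality. The third is trivial for $j=0$. For $j\ge1$ it holds because the conditional second moment matrix of $(1,X_j)$ has determinant at least $h_1$ and bounded trace. Together they give
$$\|v\|\le C|v|_*,\qquad E(v^2W^k)\le k!\,C^k\|v\|^2. \tag{5}$$

Equivalence of norms for polynomials of fixed degree, applied on each knot interval, gives $\sup\varphi^2\le Cd\int_0^1\varphi^2$ for $\varphi\in S_n$. By (vi) and the third bound above, there is a constant $C_0$ such that
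$$|v|_*\le C_0\sqrt d\,\|v\|\qquad(v\in V_j). \tag{6}$$

**Lemma 2.** *Let $v\in\mathcal A_j$ with $|v|_*\le M$, and let $\xi$ be a function of one observation with $|\xi|\le|v|+v^2$. Then, for $x>0$ and with $c$ depending on $M$,*
$$P(|P_n\xi-E\xi|\ge x)\le2\exp\{-cnx^2/(\|v\|^2+x)\}.$$

*Proof.* Since $|v|\le M\sqrt W$ and $W\ge1$, we have $\xi^2\le Cv^2W$ and $|\xi|\le CW$. By (5), $E|\xi|^k\le C^kE(v^2W^{k-1})\le k!\,C^k\|v\|^2$ for $k\ge2$. Apply Bernstein's inequality. ∎

### 5.3 The population fit

**Lemma 3.** *The minimizer $\bar q_j$ exists and is unique. There are constants $\delta,\lambda>0$ such that $\|\bar q_j-q_j\|\le Cd^{-l}$, $|\bar q_j-q_j|_*\le\delta$, and*
$$E\{\rho(Y-\bar q_j-v)-\rho(Y-\bar q_j)\}\ge\lambda\|v\|^2\qquad(v\in V_j,\ |v|_*\le\delta). \tag{7}$$

*Proof.* Write $q=q_j$, and let $F$ be the distribution function of $Y$ given $(X_j,U)$. For $v\in\mathcal A_j$,
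$$R(v):=E\{\rho(Y-v)-\rho(Y-q)\}=E\Phi(v-q),\qquad\Phi(t)=\int_0^t\{F(q+y)-\tau\}\,dy.$$
The function $\Phi$ is convex. By (iii), $F(q)=\tau$ and $|F(q+y)-\tau|\le\max(L_2,1/\eta)|y|$, so $0\le\Phi(t)\le Ct^2$ for all $t$. Moreover, $\Phi(t)-L_1t^2/2$ is convex on $[-\eta,\eta]$.

By (5) with $k=1$, there is a constant $\omega$ such that $E\{v^2I(W>\omega)\}\le\|v\|^2/2$ for all $v\in\mathcal A_j$. Put $\delta=\eta/(2\sqrt\omega)$ and $\lambda=L_1/8$. If $|v-q|_*\le2\delta$ and $|w-q|_*\le2\delta$, then $v-q$ and $w-q$ lie in $[-\eta,\eta]$ whenever $W\le\omega$. Hence
$$R(v)+R(w)-2R\Big(\frac{v+w}2\Big)\ge\frac{L_1}4E\{(v-w)^2I(W\le\omega)\}\ge\lambda\|v-w\|^2. \tag{8}$$
Taking $w=q$ gives $R(v)\ge\lambda\|v-q\|^2$ for such $v$.

Spline approximation provides $v_0\in V_j$ for which $|v_0-q|_*$, $\|v_0-q\|$ and $R(v_0)^{1/2}$ are all at most $C_2d^{-l}$, for a constant $C_2$. Fix $C_3>C_2(1+\lambda^{-1/2})$, and consider the ball $\|v-v_0\|\le C_3d^{-l}$ in $V_j$. On this ball, (6) gives
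$$|v-q|_*\le C_2d^{-l}+C_0C_3d^{1/2-l}\le\delta$$
for $d\ge d_0$, because $l>1/2$. This determines $d_0$. On its boundary,
$$R(v)\ge\lambda(C_3-C_2)^2d^{-2l}>R(v_0).$$
By convexity, $R$ attains its minimum over $V_j$ at a point $\bar q_j$ inside the ball. This proves the two distance bounds.

Now apply (8) to $\bar q_j+v$ and $\bar q_j$. Their midpoint lies in $V_j$, so its risk is at least $R(\bar q_j)$. This gives (7), and uniqueness follows by convexity. ∎

### 5.4 Proofs of the main results

*Proof of Proposition 1.* Lemma 3 for $j$ and for $0$ gives $\|f_j-\tilde f_j\|\le C_1d^{-l}$. Under the additional hypotheses, each $j\in\mathcal M_*$ has $\|f_j\|\ge\sqrt{c_1}\,n^{-\kappa/2}-C_1d^{-l}\ge\sqrt{c_1}\,n^{-\kappa/2}/2$. ∎

*Proof of Proposition 2.* Apply Lemma 1 on $V_j$ with
$$G(v)=P_n\{\rho(Y-\bar q_j-v)-\rho(Y-\bar q_j)\},\qquad g=EG,$$
$$r=\min\Big(\frac\varepsilon{31},\frac\delta{C_0\sqrt d}\Big),\qquad t=\lambda r^2.$$
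By (6) and (7), $g\ge t$ on the sphere $\|v\|=r$. Since $g$ is convex and $g(0)=0$, we have $g>t$ outside this sphere, as Lemma 1 requires.

If $\|v\|\le4r$, then $|v|_*\le4\delta$. Use Lemma 2 first for the loss difference, whose absolute value is at most $|v|$, with $x=t/3$. Use it again for $\xi=v^2$ with $x=9r^2$. It follows that $v$ is bad with probability at most $4e^{-cnr^2}$.

Since $G(\hat q_j-\bar q_j)\le0$, Lemma 1 gives $\|\hat q_j-\bar q_j\|_n\le15r$ except with probability at most $4\cdot24^{2d}e^{-cnr^2}$. The same holds for the index $0$. When both bounds hold, $\|\hat f_j-f_j\|_n\le30r<\varepsilon$. ∎

*Proof of Theorem 1.* (1) Fix $j\in J$. Lemma 3 gives $|f_j|_*\le M+2\delta$, so $\|f_j\|\le C$. By Lemma 2, except with probability at most $2\exp(-cn^{1-2\kappa})$,
$$\big|\|f_j\|_n^2-\|f_j\|^2\big|<hn^{-\kappa}/2,$$
and then $\|f_j\|_n\le C$. Use Proposition 2 with $\varepsilon$ a sufficiently small constant multiple of $n^{-\kappa}$. Outside the two exceptional events,
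$$\big|\|\hat f_j\|_n^2-\|f_j\|_n^2\big|\le\varepsilon(2C+\varepsilon)\le hn^{-\kappa}/2.$$
Add the two displays, note that $2+8\cdot24^{2d}\le e^{9d}$, and sum the failure probabilities over $J$.

(2) Fix $j\in\mathcal M_*$ and put $v=f_j/(\sqrt d\,\|f_j\|)$. Then $\|v\|^2=1/d$, and $|v|_*\le C_0$ by (6). Lemma 2 with $\xi=v^2$ and $x=1/(4d)$ gives $\|f_j\|_n^2\ge\frac34\|f_j\|^2$ except with probability at most $2e^{-cn/d}$. Use Proposition 2 with
$$\varepsilon=\big(\sqrt{3/4}-\sqrt{1/2}\big)\sqrt{c_2}\,n^{-\kappa/2}.$$
Outside the two exceptional events, (3) gives $\|\hat f_j\|_n\ge\|f_j\|_n-\varepsilon\ge\sqrt{\gamma_n}$. Sum the failure probabilities over $\mathcal M_*$ as before. ∎

**Remark 3.** The bound $M$ in part (1) is automatic when the laws of $Y$ are tight. Indeed, $P(|Y|\ge|q_j|\mid X_j,U)\ge\min(\tau,1-\tau)$, so the $q_j$ are tight uniformly in $j$ and $n$. Replace $a_j$ and $b_j$ by their Taylor polynomials of degree $k_0$ to obtain $v_j$. By (i), $|q_j-v_j|_*\le C$, so the $v_j$ are tight too. The argument for (6), applied on $[0,1]$, gives $|v_j|_*\le C\|v_j\|$, and hence $Ev_j^4\le C\|v_j\|^4$. The Paley–Zygmund inequality then yields $P(v_j^2\ge\|v_j\|^2/2)\ge c$. Tightness therefore bounds $\|v_j\|$, and with it $|q_j|_*$ and $|\tilde f_j|_*$.
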